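# Weight Decay in GELU, SiLU and Softplus Networks: Shallow Guarantees and Deep Obstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

The training loss of an overparameterized neural network has flat directions, and weight decay is widely expected to remove them. Bottman, Cooper and Lerario (2023) conjectured that weight decay turns the loss of a nonlinear feedforward network into a Morse function. We disprove this conjecture for GELU, SiLU and softplus, by a counterexample that survives all small perturbations of the data. For every sample size $N\ge4$, we give a network with two hidden layers and $O(N)$ parameters, together with an *open set* of datasets, on which the regularized loss has a continuum of critical points for every sufficiently small decay parameter.

**However**, the conjecture holds generically for these activations when there is one hidden layer. At every width and sample size, almost every dataset gives a Morse function for all but finitely many decay parameters. Two is therefore the smallest number of hidden layers at which the conjecture fails on a set of positive measure.

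## 1 Introduction

A smooth function is *Morse* if its Hessian is invertible at every critical point. For a training objective, this means that minima are isolated and depend smoothly on the data, and that all other critical points are strict saddles. Unregularized losses of overparameterized networks lack this property (Cooper, 2020).

Regularization can restore it. Bottman, Cooper and Lerario (2023) proved that the penalty $\sum_j\lambda_j\theta_j^2$, with a separate generic coefficient for each parameter, makes any smooth loss Morse. Ordinary weight decay has a single coefficient, and they showed that it fails for linear networks. They conjectured that it succeeds for nonlinear activations, given enough data points. Softplus is among the activations that they name.

In this article we study the conjecture for the three standard smooth versions of ReLU. Each has a linear odd part, so a hidden neuron acts linearly on centrally symmetric features with antisymmetric residuals. Such a configuration looks exceptional. We show that a deep network can create it in its first layer and keep it exactly when the data change.

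Our contributions are the following.

(i) With two hidden layers, we construct manifolds of critical points for an open set of datasets of any size.

(ii) We show that these critical points make different predictions on new inputs, so they are not reparameterizations of one function.

(iii) With one hidden layer, we prove the Morse property for almost every dataset, with no relation between width and sample size.

(iv) We show that "almost every" is necessary in (iii), and that for general analytic activations no amount of data rescues the conjecture.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 describes the construction, and Section 6 discusses limitations. The Appendix contains all proofs.

## 2 Related Work

### 2.1 Regularization and nondegeneracy

Mehta et al. (2022) introduced coordinatewise weight decay to isolate the critical points of deep linear networks. Bottman et al. (2023) extended this to arbitrary smooth activations. Ubl et al. (2022) enforce strict saddles with a linear penalty. These results change the regularizer. For ordinary weight decay, Milne (2019) showed that the local minima of ReLU networks in a certain region of small loss are isolated.

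### 2.2 Symmetries of networks

Duplicating neurons to embed critical points in a wider network goes back to Fukumizu and Amari (2000). Martinelli et al. (2024) study the redundancies caused by activations that are even plus linear, in which opposite neurons combine to a linear map. We use the same decomposition, but our cancellation is between *samples*.

### 2.3 Functional transcendence

Wang (2026) used the theorem of Ax (1971) to exclude curves of critical points of Gaussian mixture densities. Okuno (2026) and Améndola and Rodriguez (2026) extended this to unequal covariances. We adopt the strategy of excluding an analytic arc by a transcendence count. Wang's count applies to all values of the data and cannot apply directly here, since arcs do exist for special inputs. We therefore work with the differential forms in Ax's proof. Our lemma for the normal distribution function is in the spirit of Blázquez-Sanz et al. (2021).

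**Summary.** To our knowledge, the literature gives neither a proof of the Morse property under ordinary weight decay for these activations nor a counterexample that is stable under perturbation of the data.

## 3 Definition of the Problem

### 3.1 Model and notation

An architecture is a list of widths, from input to output. The network $f_\theta$ composes affine maps, with biases, and applies $\sigma$ entrywise after every map except the last. A dataset is $(x_i,y_i)_{i\le N}$. We write $\tilde x_i=(x_i,1)$ and $r_i=f_\theta(x_i)-y_i$. Norms are Euclidean or Frobenius, and $\odot$ is the entrywise product.

### 3.2 Objective and activations

For $\lambda>0$, the objective is
$$
L_\lambda(\theta)=\frac12\sum_{i=1}^N|r_i|^2+\frac\lambda2|\theta|^2 .
$$

**Assumption 1.** The activation is softplus, $\log(1+e^z)$, or SiLU, $z/(1+e^{-z})$, or GELU, $z\Phi(z)$. Here $\Phi$ is the standard normal distribution function, with density $\phi$.

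Each is analytic on $\mathbb R$ and satisfies $\sigma(z)-\sigma(-z)=z$ and $\sigma''(0)>0$. Put $\tau(z)=\sigma(z)+\sigma(-z)$ and $\pi(z)=z\tau'(z)$. Then
$$
\sigma(\pm z)=\tfrac12\big(\tau(z)\pm z\big),\qquad \sigma'(\pm z)=\tfrac12\big(1\pm\tau'(z)\big).\tag{1}
$$

## 4 Main theoretical results

**Theorem 1 (Stable failure with two hidden layers).** *Under Assumption 1, let $N\ge4$ and consider the architecture $(d,m,k,2)$ with $d\ge4$, $m\ge2$ and $k\ge2N+2$. For softplus, assume that $m$ is even. For every $\lambda_0\ge0$ there are a nonempty open set $\mathcal U$ of datasets and $\eta>0$ with the following property.*

*For every dataset in $\mathcal U$ and every $\lambda>0$ with $|\lambda-\lambda_0|<\eta$, the critical set of $L_\lambda$ contains a nonempty manifold of dimension $k-2N-1$. Its points are strict saddles and fit samples $5,\dots,N$ exactly.*

Sketch: Four samples form a parallelogram in the first hidden layer, which lets each second-layer neuron slide along a curve. Sliding gives enough freedom to absorb any small change in the data.

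Taking $\lambda_0=0$ gives failure for all small $\lambda$. This event has positive probability whenever the data are drawn from a positive density.

**Corollary 2 (Predictions are not determined).** *If $k\ge2(N+M)+2$ with $M\ge1$, then for a nonempty open set of training sets and $M$ test inputs, and all small $\lambda>0$, the test predictions of the critical points of $L_\lambda$ cover a nonempty open subset of $\mathbb R^{2M}$.*

**Theorem 3 (Generic success with one hidden layer).** *Under Assumption 1, fix any $N$ and any architecture $(d,k,o)$. For Lebesgue-almost every dataset, $L_\lambda$ is Morse, with finitely many critical points, for all but finitely many $\lambda>0$.*

Sketch: For generic inputs and arbitrary residuals, a single neuron has finitely many stationary positions. Generic labels then force generic residuals, and Sard's theorem applies.

**Proposition 4 (Two further obstructions).**

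*(a) Under Assumption 1, for the architecture $(2,k,2)$ with $k\ge8$, some four-point dataset gives non-isolated critical points for all small $\lambda>0$.*

*(b) For $\sigma(z)=\sqrt{1+z^2}$ and the architecture $(d,3,2,1)$, every dataset whose mean label satisfies $|\bar y|\ge2$ gives a circle of critical points for every $\lambda\in(0,N)$.*

## 5 Specialization to four anchor samples

### 5.1 A reduced network

Suppose that $m=2n$. Restrict to parameters whose first hidden layer consists of two groups of $n$ neurons, with equal incoming and outgoing weights within each group. This is the fixed subspace of a group of orthogonal symmetries of $L_\lambda$. The gradient is tangent to it, so critical points of the restriction are critical points of $L_\lambda$.

If $m=2n+1$ and $\sigma(0)=0$, set all weights and the bias of the last neuron to zero. Its partial derivatives then vanish. In both cases it suffices to study
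$$
f(x)=a_0+\sum_{j=1}^k a_j\,\sigma\big(w_j\cdot\sigma(U^\top\tilde x)+b_j\big),\qquad U\in\mathbb R^{(d+1)\times2},
$$
with penalty $\frac\lambda2\big(n|U|^2+|a_0|^2+\sum_j(|w_j|^2/n+b_j^2+|a_j|^2)\big)$.

### 5.2 A curve of neurons

Call the first four samples *anchors* and label them $1+,1-,2+,2-$. Let $\tilde X$ have their vectors $\tilde x_i^\top$ as rows, and put $K=\tilde X\tilde X^\top$. Their preactivations are the rows of $\zeta=\tilde XU\in\mathbb R^{4\times2}$.

Let $\mathcal P$ be the set of $\zeta$ whose features form a nondegenerate parallelogram:
$$
\sigma(\zeta_{\ell\pm})=\mu\pm\xi_\ell\quad(\ell=1,2),\qquad \Xi=(\xi_1\ \xi_2)\text{ invertible}.
$$
For $\zeta\in\mathcal P$, define
$$
\nu=\Xi^{-1}\mu,\qquad G=\Xi^{-1}\big(I/n+\mu\mu^\top\big)\Xi^{-\top},
$$
$$
\mathcal C=\Big\{z\in\mathbb R^2:\ \nu\cdot z+\sum_{\ell=1}^2(Gz)_\ell\,\tau'(z_\ell)=0\Big\}.
$$
For $i\ge5$ put $\gamma_i=\Xi^{-1}(\sigma(U^\top\tilde x_i)-\mu)$. To points $z^1,\dots,z^k\in\mathcal C$ we attach the *moments*
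$$
Z=\sum_j z^jz^{j\top},\quad T=\sum_j(Gz^j)_2\,\tau'(z^j_2)\,z^j,\quad E_\ell=\sum_j\tau(z^j_\ell)\,z^j,\quad O_i=\sum_j\sigma(\gamma_i\cdot z^j)\,z^j.\tag{2}
$$
These are $3+2+4+2(N-4)=2N+1$ real numbers.

### 5.3 Closed-form stationarity conditions

Write $G_\ell$ for column $\ell$ of $G$, and similarly for the other $2\times2$ matrices. Set $T_2=T$ and $T_1=-Z\nu-T$. Let $F\in\mathbb R^{4\times2}$ have the rows below, and define $P$ by
$$
F_{\ell\pm}=\tfrac12\,\Xi^{-\top}(T_\ell\pm ZG_\ell),\qquad P(\zeta,Z,T)=\sigma'(\zeta)\odot F.\tag{3}
$$
This defines $P$ for every symmetric $Z$ and every $T\in\mathbb R^2$, and $P$ is linear in $(Z,T)$. Let $Y$ have columns $y_{\ell+}-y_{\ell-}$.

**Lemma 5 (Stationarity).** *Let $K$ be invertible, $\zeta\in\mathcal P$, $U=\tilde X^\top K^{-1}\zeta$, and $z^1,\dots,z^k\in\mathcal C$. Suppose that $R\in\mathbb R^{2\times2}$ and*
$$
nK^{-1}\zeta=P(\zeta,Z,T),\tag{S1}
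$$
$$
R^\top R=G,\qquad Y=R(Z+2\lambda I),\tag{S2}
$$
$$
y_{\ell+}+y_{\ell-}=RE_\ell,\qquad y_i=RO_i\quad(i\ge5).\tag{S3}
$$
*Then $U$, $a_0=0$ and $(w_j,b_j,a_j)=(\Xi^{-\top}z^j,\,-\nu\cdot z^j,\,Rz^j)$ form a critical point, and $r_i=0$ for $i\ge5$.*

The $k$ positions on $\mathcal C$ enter these conditions only through $2N+1$ moments. The main task is to solve the conditions for an open set of data.

## 6 Discussion

### 6.1 What the results show

A shallow network needs specially placed inputs to have a continuum of critical points. A second hidden layer removes this need, because the moment $T$ acts as a Lagrange multiplier that holds the learned features in special position. Analyses of deep networks with these activations therefore cannot justify isolated critical points by appeal to generic data.

### 6.2 Limitations

1. The critical points in Theorem 1 are strict saddles. We do not decide whether local minima of deep networks are generically nondegenerate.
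2. The counterexample uses squared loss, two hidden layers and two outputs. We do not estimate the size of $\mathcal U$.
3. The width in Theorem 1 grows linearly with $N$. If "enough data" means enough relative to the network, the conjecture is refuted by Proposition 4(b), whose activation lies outside Assumption 1.

## 7 Conclusion

For GELU, SiLU and softplus, ordinary weight decay generically makes the squared loss Morse with one hidden layer. With two hidden layers it fails to do so on open sets of datasets of every size $N\ge4$, so the conjecture of Bottman, Cooper and Lerario is false.

## Appendix A. Technical Proofs

### A.1 Preliminary Lemmas

**Proof of Lemma 5.** Neuron $j$ has preactivation $\pm z^j_\ell$ at anchor $\ell\pm$, and $\gamma_i\cdot z^j$ at sample $i\ge5$. By (1), the outputs are $\frac12R(E_\ell\pm Z_\ell)$ and $RO_i$. Hence (S2) and (S3) give
$$
r_{\ell\pm}=\mp\lambda R_\ell,\qquad r_i=0\quad(i\ge5).
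$$
The residuals sum to zero, so the derivative in $a_0$ vanishes.

For a neuron at $z\in\mathcal C$ we have $a\cdot R_\ell=(Gz)_\ell$. By (1), its partial derivatives divided by $\lambda$ are
$$
\begin{aligned}
\partial_a:&\quad a-Rz=0,\\
\partial_b:&\quad b-\textstyle\sum_\ell(Gz)_\ell\tau'(z_\ell)=0,\\
\partial_w:&\quad w/n-\mu\textstyle\sum_\ell(Gz)_\ell\tau'(z_\ell)-\Xi Gz=(I/n+\mu\mu^\top-\Xi G\Xi^\top)w=0.
\end{aligned}
$$

The equation of $\mathcal C$ gives $T_\ell=\sum_j(Gz^j)_\ell\tau'(z^j_\ell)z^j$ for both values of $\ell$. The gradient of the loss in the feature of anchor $\ell\pm$ is therefore
$$
\mp\lambda\sum_j(Gz^j)_\ell\,\sigma'(\pm z^j_\ell)\,w_j=-\lambda F_{\ell\pm}.
$$
Thus the gradient in $U$ is $\lambda(nU-\tilde X^\top P)$, which vanishes by (S1). ∎

**Lemma 6 (Independence of the moments).** *Let $z(t)=(t,\chi(t))$ be the analytic germ at the origin of the curve $z_2+\epsilon_1\pi(z_1)+\epsilon_2\pi(z_2)=0$.*

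*(a) For $(\epsilon_1,\epsilon_2)$ outside the zero set of a nonzero polynomial, the nine germs*
$$
z_1^2,\quad z_1z_2,\quad z_2^2,\quad z_l\tau(z_1),\quad z_l\tau(z_2),\quad z_l\pi(z_2)\qquad(l=1,2)
$$
*are linearly independent.*

*(b) Let $\epsilon_1\neq0$ and let $\mathcal E$ be a finite-dimensional space of analytic germs. For $\gamma\in\mathbb R^2$ outside the zero set of a nonzero polynomial, the two germs $z_l\,\sigma(\gamma\cdot z)$ are independent modulo $\mathcal E$.*

**Proof.** All Taylor coefficients in $t$ are polynomials in $\epsilon_1,\epsilon_2,\gamma$. Independence is the nonvanishing of some minor, so in each part it suffices to find one good parameter value.

**(a)** Take $\epsilon_2=0$ and $\epsilon_1=-\epsilon$, so that $z_2=\epsilon\pi(t)$. Let $n_1<n_2$ be the first two exponents in the Taylor series of $\tau$. They are $(0,2)$ for softplus and $(2,4)$ for SiLU and GELU. The functions $\tau$ and $\pi-n_1\tau$ vanish to orders exactly $n_1$ and $n_2$.

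Make this change of basis, rescale each germ, and let $\epsilon\to0$. It remains to prove the independence of
$$
t^2,\ \pi^2,\ \pi\tau,\ \pi^{n_1+1},\ \pi^{n_2+1}\qquad\text{and}\qquad t\pi,\ t\tau,\ t\pi^{n_1},\ t\pi^{n_2}.
$$
The first group is even and the second is odd, so we treat them separately. Any relation extends to all of $\mathbb R$.

Write $\tau=t+\kappa$ and $\pi=t+t\kappa'$, where $\kappa(t)=2\sigma(-t)$. As $t\to+\infty$, $\kappa$ is nonzero and decays at least exponentially. The ratio $\kappa'/\kappa$ tends to $-1$ for softplus and SiLU, and is asymptotic to $-t$ for GELU.

In an even relation, growth eliminates the powers $\pi^j$ with $j\ge3$. This leaves
$$
c_1t^2+c_2\pi^2+c_3\pi\tau+c_4\pi=0.
$$
The terms of orders $t^2$ and $t$ give $c_1+c_2+c_3=0$ and $c_4=0$. The remainder is
$$
(2c_2+c_3)t^2\kappa'+c_3t\kappa+c_2t^2\kappa'^2+c_3t\kappa\kappa'=0 .
$$
Dividing by $t^2\kappa'$ and taking the limit gives $2c_2+c_3=0$. Dividing next by $t\kappa$ gives $c_3=0$. So all coefficients vanish.

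In an odd relation, growth leaves $c_1\pi+c_2\tau+c_3=0$. Hence $c_1+c_2=c_3=0$ and $c_1(t\kappa'-\kappa)=0$, which forces $c_1=0$.

**(b)** We have $\chi=\chi_2t^2+O(t^4)$ with $\chi_2=-\epsilon_1\tau''(0)\ne0$. Choose $J$ so that elements of $\mathcal E$ are determined by their Taylor coefficients of order at most $J$. For each $i>J$ there is then a functional $\Lambda_i$ vanishing on $\mathcal E$ that equals the coefficient of $t^i$ minus a combination of those coefficients.

Write $\sigma=\sum\sigma_jz^j$, and choose an even $j>\max(J,1)$ with $\sigma_j\ne0$. Note that $\sigma_{j+1}=0$. For $\gamma=(s,0)$, apply $\Lambda_{j+1}$ and $\Lambda_{j+2}$ to $t\sigma(st)$ and $\chi(t)\sigma(st)$. The diagonal entries of the resulting matrix have leading terms $\sigma_js^j$ and $\chi_2\sigma_js^j$. The other two entries have degree less than $j$ in $s$. So the determinant is nonzero for large $s$. ∎

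### A.2 Proof of Theorem 1 (Stable Failure)

**Step 1: Base features.** Take $0<q<p$, with $p$ so small that $\sigma,\sigma',\sigma''>0$ on $(0,p]$ and that the estimate in Step 3 holds. Let $\zeta^\circ$ have rows $(p,q),(q,p),(p,p),(q,q)$. Put $\alpha=\frac12(\sigma(p)+\sigma(q))$ and $\delta=\frac12(\sigma(p)-\sigma(q))$. Then $\zeta^\circ\in\mathcal P$, with
$$
\mu=\alpha(1,1),\qquad \xi_1=\delta(1,-1),\qquad\xi_2=\delta(1,1),
$$
$$
\nu=(0,\alpha/\delta),\qquad G=\frac{I}{2n\delta^2}+\nu\nu^\top .
$$
Since $\sigma'>0$ at the entries of $\zeta^\circ$, the set $\mathcal P$ is a six-dimensional analytic manifold near $\zeta^\circ$.

For $\zeta$ near $\zeta^\circ$, the curve $\mathcal C$ is a graph $z(t)=(t,\chi(t))$ near the origin, jointly analytic in $(t,\zeta)$. At $\zeta^\circ$ it is the curve of Lemma 6, with
$$
\epsilon_1=\frac1{2n\alpha\delta},\qquad\epsilon_2=\epsilon_1+\frac\alpha\delta,
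$$
and $\chi$ is even.

The map $(p,q)\mapsto(\epsilon_1,\epsilon_2)$ is open, so we may choose $(p,q)$ to satisfy Lemma 6(a). Using Lemma 6(b) repeatedly, choose preactivations $\zeta_5,\dots,\zeta_N\in(0,p)^2$ such that, with $\gamma_i=\Xi^{-1}(\sigma(\zeta_i)-\mu)$, all $2N+1$ moment functions are independent.

Write (2) as $\mathcal M(t)=\sum_j\Gamma(t_j)$, where $z^j=z(t_j)$. Since $\Gamma(0)=0$, the coordinates of $\Gamma'$ are also independent. Thus *every neighborhood of $0$ contains $2N+1$ points at which the values of $\Gamma'$ form a basis.*

**Step 2: Two identities.** Let $\dot\zeta$ be tangent to $\mathcal P$, and use dots for the induced variations. By (3) and the definition of $G$,
$$
\langle P(\zeta,Z,T),\dot\zeta\rangle=-\nu^\top Z\,\Xi^{-1}\dot\mu+\operatorname{tr}(GZ\,\Xi^{-1}\dot\Xi)=-\tfrac12\operatorname{tr}(Z\dot G).\tag{4}
$$

Next put $B(Z,T)=\zeta^{\circ\top}P(\zeta^\circ,Z,T)$. Let $D=\operatorname{diag}(-1,1)$ and let $S$ swap the two coordinates. At $\zeta^\circ$ we have $\Xi^{-\top}D=S\,\Xi^{-\top}$. Replacing $(Z,T)$ by $(DZD,DT)$ therefore swaps the columns of $F$ and exchanges its rows $1+$ and $1-$. This operation fixes $\zeta^\circ$, so
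$$
B(DZD,DT)=S\,B(Z,T)\,S.\tag{5}
$$

**Step 3: Nondegeneracy of the anchor equations.** For a symmetric $4\times4$ matrix $A$, define
$$
\Psi_{A,\lambda}(\zeta,Z,T)=\big(A\zeta-P(\zeta,Z,T),\ (Z+2\lambda I)\,G\,(Z+2\lambda I)\big).
$$
This maps $\mathcal P\times\mathrm{Sym}_2\times\mathbb R^2$ to $\mathbb R^{4\times2}\times\mathrm{Sym}_2$, and both have dimension 11. Its Jacobian determinant at $(\zeta^\circ,Z,T)$ is a polynomial $\Delta(A,Z,T,\lambda)$. Consider the vector space
$$
\mathcal V=\{(A,Z,T):A\zeta^\circ=P(\zeta^\circ,Z,T)\}.
$$
We claim that $\Delta(\cdot,\lambda_0)$ does not vanish identically on $\mathcal V$. Scaling $(A,Z,T,\lambda)$ by a positive constant preserves the condition $\Delta\ne0$. By continuity in $\lambda$, it therefore suffices to treat $\lambda_0=0$.

Take $Z=G^{-1}$, which is diagonal, and $T=0$. By (5), $B$ is symmetric. Since $\zeta^\circ$ has rank two, some symmetric $A_1$ satisfies $A_1\zeta^\circ=P$. Let $\Pi$ be the orthogonal projector onto the complement of the columns of $\zeta^\circ$, and set $A=A_1+c\Pi$. Then $(A,Z,T)\in\mathcal V$ for every $c$.

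Let $(\dot\zeta,\dot Z,\dot T)$ lie in the kernel of the derivative of $\Psi_{A,0}$. The second component gives $\dot Z=-\frac12G^{-1}\dot GG^{-1}$. Pairing the first component with $\dot\zeta$ and using (4) gives
$$
c\,|\Pi\dot\zeta|^2+\mathcal Q(\dot\zeta)=0,\tag{6}
$$
where
$$
\mathcal Q(\dot\zeta)=\langle A_1\dot\zeta,\dot\zeta\rangle-\langle\partial_\zeta P[\dot\zeta],\dot\zeta\rangle-\tfrac14\operatorname{tr}\big((G^{-1}\dot G)^2\big).
$$

We show that $\mathcal Q$ is positive definite on tangent vectors with $\Pi\dot\zeta=0$. Such a vector is $\zeta^\circ C$ for a $2\times2$ matrix $C$. Linearizing the parallelogram condition gives
$$
(p-q)\big(\sigma'(p)-\sigma'(q)\big)C_{ll'}=0\qquad(l\ne l'),
$$
so $C=\operatorname{diag}(\beta_1,\beta_2)$.

The matrices $\zeta^\circ\operatorname{diag}(s_1,s_2)$ lie in $\mathcal P$ for $s$ near $(1,1)$. Define $\alpha(s_l)$ and $\delta(s_l)$ by replacing $(p,q)$ with $(s_lp,s_lq)$. On this family,
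$$
H(s):=\log\det G=\text{const}+\log\big(\tfrac1n+\alpha(s_1)^2+\alpha(s_2)^2\big)-2\log\delta(s_1)-2\log\delta(s_2).
$$
Identity (4) gives $\langle A_1\dot\zeta,\dot\zeta\rangle=-\frac12\sum_l\beta_l^2\,\partial_lH$. Differentiating (4) along the line with direction $\dot\zeta$ gives $\langle\partial_\zeta P[\dot\zeta],\dot\zeta\rangle=-\frac12\operatorname{tr}(G^{-1}\ddot G)$. Hence
$$
2\mathcal Q=-\sum_l\beta_l^2\,\partial_lH+\beta^\top\nabla^2H\,\beta+\tfrac12\operatorname{tr}\big((G^{-1}\dot G)^2\big).
$$
The last term is nonnegative. As $p\to0$, uniformly in $q\in(0,p)$, we have $\alpha(s_l)\to\sigma(0)$ and $\delta(s_l)/(p-q)\to s_l/4$, with two derivatives. So at $s=(1,1)$ we get $\partial_lH\to-2$ and $\nabla^2H\to2I$. For small $p$ this gives $\mathcal Q\ge|\beta|^2$.

The left side of (6) is therefore positive definite for large $c$. It follows that $\dot\zeta=0$, then $\dot Z=0$, and finally $\dot T=0$ by (3). This proves the claim.

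**Step 4: Placing the neurons.** A single neuron at $z(t)$ contributes $\operatorname{diag}(t^2,0)+O(t^3)$ to $Z$ and $O(t^3)$ to $T$. By (3), its contribution to $B$ is $c_0t^2B_0+O(t^3)$, where $c_0>0$ and
$$
B_0=\begin{pmatrix}p\sigma'(p)-q\sigma'(q)&q\sigma'(p)-p\sigma'(q)\\ q\sigma'(p)-p\sigma'(q)&p\sigma'(p)-q\sigma'(q)\end{pmatrix}.
$$
The eigenvalues of $B_0$ are $(p+q)(\sigma'(p)-\sigma'(q))$ and $(p-q)(\sigma'(p)+\sigma'(q))$. Both are positive.

Let $\varsigma(t)$ be the neuron's contribution to $B_{12}-B_{21}$. By (5), $\varsigma$ is odd. So either it vanishes near $0$, or it maps every neighborhood of $0$ onto a neighborhood of $0$.

Since $k-1\ge2N+1$, Step 1 provides arbitrarily small $t_1,\dots,t_{k-1}$ at which the values of $\Gamma'$ span. Choose a small $t_k$ with $\sum_j\varsigma(t_j)=0$. Then $\mathcal M$ is a submersion at $t$, the matrix $B$ is symmetric, and
$$
B=c_0|t|^2B_0+O(|t|^3),\qquad P=O(|t|^2).
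$$

Put $V=n\zeta^\circ-\mathbf 1\mathbf 1^\top P$. For small $t$, the matrix $P^\top V=nB-P^\top\mathbf 1\mathbf 1^\top P$ is symmetric positive definite. Let $\Pi_P$ be the orthogonal projector onto the complement of the columns of $P$, and set
$$
K_0=V(P^\top V)^{-1}V^\top+\Pi_P .
$$
Then $K_0P=V$. Moreover $K_0\succ0$, since a null vector would have the form $Pv$ with $V^\top Pv=0$. Thus $A=n(K_0+\mathbf 1\mathbf 1^\top)^{-1}$ satisfies $(A,Z,T)\in\mathcal V$.

By Step 3, an arbitrarily small perturbation inside $\mathcal V$ achieves $\Delta(A,Z,T,\lambda_0)\ne0$. The matrix $nA^{-1}-\mathbf 1\mathbf 1^\top$ stays positive definite. The perturbed $(Z,T)$ is attained at a nearby point $t^\circ$ where $\mathcal M$ is still a submersion. In particular $Z$ is interior to the positive semidefinite cone, so $Z\succ0$.

**Step 5: The open set of datasets.** Since $d\ge4$, there are anchor inputs with Gram matrix $nA^{-1}-\mathbf 1\mathbf 1^\top$. Then $nK^{-1}=A$. Set $U=\tilde X^\top K^{-1}\zeta^\circ$.

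The rows of $\zeta^\circ$ are not collinear, so $x\mapsto U^\top\tilde x$ maps onto $\mathbb R^2$. For $i\ge5$, choose $x_i$ with $U^\top\tilde x_i=\zeta_i$. Take $R=G^{1/2}$ and define the labels by (S2) and (S3) at $\lambda_0$.

Now perturb all inputs, all labels and $\lambda$ slightly. Since $\Delta\ne0$, the implicit function theorem gives a nearby solution $(\zeta,Z,T)$ of
$$
\Psi_{nK^{-1},\lambda}(\zeta,Z,T)=(0,\,Y^\top Y).
$$
With $R=Y(Z+2\lambda I)^{-1}$, conditions (S1) and (S2) hold. This determines $U$, $\mathcal C$ and the $\gamma_i$. Since $R$ is invertible, (S3) prescribes the remaining moments.

Both the moment map and its prescribed value are small smooth perturbations of those at $t^\circ$. By the submersion theorem, the solutions $t$ near $t^\circ$ form a nonempty manifold of dimension $k-2N-1$. Lemma 5 maps it into the critical set. This map is an embedding because $t_j=w_j\cdot\xi_1$.

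**Step 6: Strict saddles.** Starting from one of these points, hold $U$ and $R$ fixed and move $t$ so that $Z$, $E_\ell$ and $O_i$ stay constant while $\dot T\ne0$. The outputs are constant. So is the penalty, because
$$
\sum_j\big(|w_j|^2/n+b_j^2+|a_j|^2\big)=2\operatorname{tr}(ZG).
$$
The Hessian quadratic form therefore vanishes on the velocity. But the gradient $\lambda(nU-\tilde X^\top P)$ has nonzero derivative along the path, so the velocity is not in the kernel of the Hessian. Hence the Hessian has a negative eigenvalue. ∎

### A.3 Transcendence Lemmas

Notation in A.3 and A.4 is independent of Section 5.

Let $\mathbb M$ be the field of quotients of real-analytic functions on an open interval, with derivative $f\mapsto\dot f$. Let $\Omega$ be its space of Kähler differentials over $\mathbb R$. For a finitely generated field $\mathbb R\subset\mathbb K\subset\mathbb M$, let $\Omega_{\mathbb K}$ be the $\mathbb M$-span of $d\mathbb K$. We use three standard facts (Ax, 1971; Rosenlicht, 1976).

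* **(K1)** $\dim\Omega_{\mathbb K}=\operatorname{trdeg}_{\mathbb R}\mathbb K$, and $df\in\Omega_{\mathbb K}$ exactly when $f$ is algebraic over $\mathbb K$.
* **(K2)** There are an $\mathbb M$-linear map $\iota$ with $\iota(df)=\dot f$, and an additive map $\mathcal L$ with $\mathcal L(f\,dg)=\dot f\,dg+f\,d\dot g$.
* **(K3)** If $c_b\in\mathbb R$ are independent over $\mathbb Q$ and $\sum_bc_b\,du_b/u_b=dv$, with $u_b\in\mathbb M^\times$ and $v\in\mathbb M$, then every $u_b$ is constant.

Call a form *flat* if $\mathcal L$ annihilates it. Flat forms that are independent over $\mathbb R$ are independent over $\mathbb M$. To see this, apply $\mathcal L$ to a shortest relation with one coefficient equal to one. Facts (K1) and (K2) also give a counting principle.

* **(C)** If $\operatorname{trdeg}_{\mathbb R}\mathbb K\le n$ and $\Omega_{\mathbb K}\cap\ker\iota$ contains $n$ independent forms, then $\mathbb K=\mathbb R$.

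For analytic $f$, define
$$
\omega(f)=e^{-f}d(e^f)-df,\qquad\beta(f)=d\Phi(f)-\phi(f)\,df .
$$
Both lie in $\ker\iota$ and vanish for constant $f$. The map $\omega$ is $\mathbb Q$-linear, and $\beta(-f)=-\beta(f)$. For a tuple $f$ of length $n$, put
$$
\operatorname{Rel}(f)=\{m\in\mathbb Q^n:m\cdot f\text{ is constant}\},\qquad\operatorname{rk}f=n-\dim\operatorname{Rel}(f).
$$

**Lemma 7 (Ax).** *The $\mathbb M$-linear relations among $\omega(f_1),\dots,\omega(f_n)$ are spanned by $\operatorname{Rel}(f)$.*

**Proof.** By $\mathbb Q$-linearity we may assume that $\operatorname{Rel}(f)=0$. The forms are flat, so it suffices to consider a real relation. Write its coefficient vector as $\sum_bc_bm_b$, with integer vectors $m_b$ and $\mathbb Q$-independent reals $c_b$. By (K3), each $e^{m_b\cdot f}$ is constant. Hence each $m_b=0$. ∎

**Lemma 8 (Normal distribution function).** *Let $z_1,\dots,z_n$ be nonconstant analytic functions with $z_a\ne\pm z_b$ for $a\ne b$. Then the forms $\beta(z_a)$ are $\mathbb M$-independent modulo the span of the forms $\omega_a=\omega(-z_a^2/2)$.*

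**Proof.** Put $\tilde\beta_a=\beta(z_a)-\Phi(z_a)\omega_a$. Direct calculation gives
$$
\mathcal L\tilde\beta_a=0,\qquad d\omega_a=0,\qquad d\tilde\beta_a=\omega_a\wedge\tilde\beta_a .
$$
Let $\mathcal W$ be the real span of the $\omega_a$. By flatness it suffices to exclude a real relation $\sum_{a\in I}c_a\tilde\beta_a=\omega_0\in\mathcal W$ with $I\ne\emptyset$ and all $c_a\neq0$.

Take $I$ minimal, with $1\in I$. Applying $d$ and eliminating $\tilde\beta_1$ gives
$$
\sum_{a\in I\setminus\{1\}}c_a(\omega_a-\omega_1)\wedge\tilde\beta_a+\omega_1\wedge\omega_0=0 .
$$
By minimality and flatness, these $\tilde\beta_a$ and a basis of $\mathcal W$ are $\mathbb M$-independent. Hence $\omega_a=\omega_1$ for $a\in I$, and $\omega_0=c_0\omega_1$ with $c_0\in\mathbb R$. By Lemma 7, $z_a^2=z_1^2+\kappa_a$ for constants $\kappa_a$, which are distinct.

Set $Y=\big(c_0+\sum_{a\in I}c_a\Phi(z_a)\big)/\phi(z_1)$. The relation becomes
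$$
dY=Yz_1\,dz_1+\sum_{a\in I}c_ae^{-\kappa_a/2}\,dz_a\in\mathbb M\,dz_1 .
$$
By (K1), the function $e^{u/2}\big(c_0+\sum_ac_a\Phi(\sqrt{u+\kappa_a})\big)$ is algebraic in $u=z_1^2$, for suitable branches of the roots.

Continue it analytically around $u=0$, enclosing no other branch point, and subtract the original function. This shows that $e^{z^2/2}(\Phi(z)-\Phi(-z))$ is algebraic in $z$. That is impossible, because it grows faster than every polynomial on the real axis. ∎

### A.4 Proof of Theorem 3 (Generic Success)

The real field with $\exp$ and $\Phi$ is o-minimal (Wilkie, 1999). We use the following properties of definable sets (van den Dries, 1998). A discrete set is finite. A subset of $\mathbb R^n$ is null exactly when its dimension is less than $n$. Definable maps do not increase dimension, and finite-to-one definable maps preserve it.

For arbitrary $r_1,\dots,r_N\in\mathbb R^o$, define the potential of one neuron by
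$$
\psi(w,a)=\frac\lambda2\big(|w|^2+|a|^2\big)+\sum_i(a\cdot r_i)\,\sigma(w\cdot\tilde x_i),\qquad w=(w',b)\in\mathbb R^{d+1}.
$$
Write $z_i=w\cdot\tilde x_i$, $h_i=\sigma(z_i)$, $q_i=a\cdot r_i$ and $p_i=q_i\sigma'(z_i)$. Let $\tilde X$ now have all $N$ rows $\tilde x_i^\top$. The critical point equations are
$$
\lambda a=-\sum_ih_ir_i,\qquad\lambda w=-\tilde X^\top p.\tag{7}
$$

**Step 1: If the coordinates of $x_1,\dots,x_N$ are algebraically independent over $\mathbb Q$, then $\psi$ has finitely many critical points for every $r$ and every $\lambda>0$.**

Suppose not. The critical set is definable, so it has a non-isolated point. It is also real-analytic, so curve selection (Łojasiewicz, 1965) gives a nonconstant analytic arc in it. By (7), $z$ is nonconstant on the arc.

Project each $r_i$ onto the span of the values of $a$ along the arc, and discard the samples whose projection is zero. This preserves (7) and ensures that $q_i\ne0$ in $\mathbb M$.

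The component $w'$ is nonconstant. Otherwise the critical value
$$
\frac\lambda2|w|^2-\frac1{2\lambda}\Big|\sum_ir_i\,\sigma(w'\cdot x_i+b)\Big|^2
$$
would be constant for $b$ in an interval, and hence for all real $b$. But it tends to infinity as $b\to-\infty$.

Put $\mathcal R=\operatorname{Rel}(z)$. By algebraic independence, the map $m\mapsto\sum_im_ix_i$ has maximal rank on the real span of every rational subspace. If $\dim\mathcal R>d$, the vectors $\tilde X^\top m$ with $m\in\mathcal R$ and $\sum_im_i=0$ would span $\mathbb R^d\times\{0\}$. This would make $w'$ constant. So $\dim\mathcal R\le d$, and
$$
\tilde X^\top\text{ has a real left inverse on the span of }\mathcal R.\tag{8}
$$

Since $\psi$ is constant along the arc, applying $d$ and using (7) yields
$$
\sum_iq_i\big(dh_i-\sigma'(z_i)\,dz_i\big)=0\quad\text{in }\Omega.\tag{9}
$$

**Case 1: Softplus.** Here $dh_i-\sigma'(z_i)dz_i=\sigma'(z_i)\omega(z_i)-\omega(h_i)$. By (9) and Lemma 7, $(p,-q)$ lies in the $\mathbb M$-span of $\operatorname{Rel}(z,h)$.

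Let $\mathbb K=\mathbb R(z,h)$. By (7) it contains $a$ and $q$. It also contains $w$, which lies in the row space of $\tilde X$ and is therefore a linear function of $z$.

The projection of $\operatorname{Rel}(z,h)$ onto the $h$-coordinates has kernel $\mathcal R\times\{0\}$. Choosing a linear section gives $p=p'+p''$, with $p'\in\mathbb K^N$ and $p''$ in the $\mathbb M$-span of $\mathcal R$. By (7), $\tilde X^\top p''$ has entries in $\mathbb K$. By (8), so does $p''$.

Therefore $e^{z_i}/(1+e^{z_i})=p_i/q_i\in\mathbb K$, so $\mathbb K$ contains every $e^{z_i}$ and $e^{h_i}$. By Lemma 7, $\Omega_{\mathbb K}\cap\ker\iota$ contains $\operatorname{rk}(z,h)$ independent forms. Since $\operatorname{trdeg}\mathbb K\le\operatorname{rk}(z,h)$, principle (C) makes $z$ constant. This is a contradiction.

**Case 2: SiLU and GELU.** Write $\sigma(z)=zg(z)$, $g_i=g(z_i)$, $g_i'=g'(z_i)$ and $\eta_i=q_iz_ig_i'$. We first show that $\eta$ lies in the $\mathbb M$-span of $\mathcal R$.

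For SiLU, (9) reads $\sum_i\eta_i\,\omega(z_i)=0$, and Lemma 7 applies.

For GELU, (9) reads $\sum_iq_iz_i\,\beta(z_i)=0$. Group the nonconstant $z_i$ into classes of functions equal up to sign, with signs $\varepsilon_i$ relative to a representative. Since $\phi$ is even, Lemma 8 gives $\sum\varepsilon_i\eta_i=0$ within each class. Thus $\eta$ is a combination of the coefficient vectors of the relations $\varepsilon_iz_i-\varepsilon_jz_j=0$ and $z_i=\text{const}$. These all lie in $\mathcal R$.

Now let $\mathbb K=\mathbb R(g_i,g_i':i\le N)$ and $W=\{v\in\mathbb R^{d+1}:\tilde Xv\perp\mathcal R\}$. By (7), $q_i=Q_i(w)$ for linear forms $Q_i$ over $\mathbb K$, and
$$
\lambda w+\sum_ig_iQ_i(w)\,\tilde x_i=-\tilde X^\top\eta .
$$
Pair this identity with $v\in W$, and separately apply (8). We find that $w$ solves the following system over $\mathbb K$:
$$
\begin{gathered}
w-w_0\in W,\qquad\lambda v\cdot w+\sum_ig_iQ_i(w)(v\cdot\tilde x_i)=0\quad(v\in W),\\
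g_i'\,Q_i(w)\,(w\cdot\tilde x_i)=\ell_i(w)\quad(i\le N).
\end{gathered}\tag{10}
$$
Here $w_0$ is a point of the arc and the $\ell_i$ are linear forms. Membership in a real subspace is understood after extension of scalars.

This system has no solution at infinity over the algebraic closure of $\mathbb K$. Such a solution $w_\infty$ would lie in $W$, satisfy the second equation, and obey $Q_i(w_\infty)(w_\infty\cdot\tilde x_i)=0$ for all $i$. Consider the real subspace
$$
W'=\{v\in W:\ v\cdot\tilde x_i=0\text{ whenever }w_\infty\cdot\tilde x_i=0\}.
$$
It contains $w_\infty$. For $v\in W'$ every term of the sum in the second equation vanishes, so $v\cdot w_\infty=0$. The Euclidean form is nondegenerate on $W'$, and hence $w_\infty=0$.

A positive-dimensional affine variety has a point at infinity. So (10) has finitely many solutions, and $w$ and $z$ are algebraic over $\mathbb K$.

For SiLU, $\mathbb K=\mathbb R(e^{z})$ has transcendence degree at most $\operatorname{rk}z$. Lemma 7 supplies that many independent forms in $\Omega_{\mathbb K}\cap\ker\iota$. For GELU, the transcendence degree is at most the number of classes plus $\operatorname{rk}(z_1^2,\dots,z_N^2)$. Lemmas 7 and 8 supply that many. In both cases (C) makes every $g_i$, and hence $z$, constant. This contradiction completes Step 1.

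**Step 2: For almost every $(x,r,\lambda)$, the function $\psi$ is Morse.**

First consider critical points with $w'\ne0$. We show that $\nabla\psi$, as a function of $(w,a,x)$, is a submersion at each of them. Otherwise some nonzero direction $(\dot w,\dot a)$ lies in the kernel of the Hessian and annihilates the derivative of each $\nabla_{x_i}\psi=p_iw'$. That is,
$$
\dot p_iw'+p_i\dot w'=0\quad\text{for all }i.
$$
By (7) some $p_i$ is nonzero. So $\dot w'=cw'$ for a scalar $c$, and then $\dot p=-cp$. Linearizing (7) gives $\dot w=-cw$. Hence $c=0$ and $\dot w=0$, and the linearized first equation gives $\dot a=0$. This is a contradiction. By parametric transversality, for almost every $x$ all such critical points are nondegenerate.

Next let $w'=0$, and put $\bar r=\sum_ir_i$. Equations (7) give
$$
\sigma(b)\sigma'(b)\sum_i(\bar r\cdot r_i)x_i=0,\qquad\lambda^2b=\sigma(b)\sigma'(b)|\bar r|^2 .
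$$
The sum is nonzero for almost every $(x,r)$. It follows that $b=0$, then $\sigma(0)=0$, and so $a=0$. The Hessian at the origin is $\lambda I$ plus a matrix independent of $\lambda$. It is singular for only finitely many $\lambda$.

**Step 3: From one neuron to the network.** For almost every $(x,\lambda)$, Step 1 applies and the set $\mathcal N$ of residuals for which $\psi$ is not Morse is null. Fix such a pair. Then $\dim\mathcal N<No$.

A parameter $\theta$ is critical for labels $y$ exactly when, with $r=f_\theta(x)-y$, every neuron is critical for $\psi$ and the output bias equals $-\bar r/\lambda$. Let $\mathcal S$ be the definable set of pairs $(r,\theta)$ that satisfy these two conditions. By Step 1, its projection to $r$ has finite fibers. So the part of $\mathcal S$ above $\mathcal N$ has dimension less than $No$, and its image under $y=f_\theta(x)-r$ is null.

At the remaining points, the block-diagonal Hessian $D$ of $\frac\lambda2|\theta|^2+\sum_ir_i\cdot f_\theta(x_i)$ in $\theta$ is invertible. There $\mathcal S$ is locally a graph over $r$. With $J=\partial f_\theta(x)/\partial\theta$,
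$$
\frac{\partial y}{\partial r}=-(I+JD^{-1}J^\top),\qquad\det\nabla^2L_\lambda=\det D\cdot\det(I+JD^{-1}J^\top).
$$
By Sard's theorem, $L_\lambda$ is Morse for almost every $y$.

The definable set of exceptional triples $(x,y,\lambda)$ is therefore null. For almost every dataset its section in $\lambda$ is null and definable, hence finite. Finally, a definable Morse function has finitely many critical points. ∎

### A.5 Proofs of Corollary 2 and Proposition 4

**Corollary 2.** Apply Theorem 1 with $N+M$ samples and $\lambda_0=0$, and shrink $\mathcal U$ to a product of open sets. The last $M$ samples have zero residual, so deleting them preserves criticality. The predictions at their inputs equal their labels, which range over an open set. ∎

**Proposition 4(a).** Take $n=1$ in Step 1 of A.2, and use the four rows of $\sigma(\zeta^\circ)$ as inputs. There is no first layer to train, so Lemma 5 holds without (S1).

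Choose $t^\circ$ at which the seven moments $(Z,E_1,E_2)$ form a submersion, with value $(Z^\circ,E_1^\circ,E_2^\circ)$. Put $R=G^{1/2}$ and define the labels by (S2) and (S3) at $\lambda=0$. For small $\lambda>0$, the fiber over $(Z^\circ-2\lambda I,E_1^\circ,E_2^\circ)$ gives a critical manifold of dimension $k-7$. ∎

**Proposition 4(b).** By changing signs, assume that $\bar y\ge2$. Set the first layer to zero. Its three features equal $1$, and its gradient vanishes because $\sigma'(0)=0$.

For $j=1,2$, set the three incoming weights and the bias of second-layer neuron $j$ to $z_j/4$, and its outgoing weight to $\sigma(z_j)/2$. Set the output bias to $1/2$. The network is then the constant $(3+z_1^2+z_2^2)/2$. On the circle
$$
z_1^2+z_2^2=2\bar y-3-\lambda/N>0
$$
we have $\sum_ir_i=-\lambda/2$. Since $\sigma(z)\sigma'(z)=z$, all remaining partial derivatives vanish. ∎

## References

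C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

D. Blázquez-Sanz, G. Casale, J. Freitag and J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv preprint, 2021.

N. Bottman, Y. Cooper and A. Lerario. How regularization affects the geometry of loss functions. arXiv:2307.15744, 2023.

Y. Cooper. The critical locus of overparameterized neural networks. arXiv:2005.04210, 2020.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13:317–327, 2000.

S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.

F. Martinelli, B. Şimşek, W. Gerstner and J. Brea. Expand-and-Cluster: parameter recovery of neural networks. *ICML*, 2024.

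D. Mehta, T. Chen, T. Tang and J. D. Hauenstein. The loss surface of deep linear networks viewed through the algebraic geometry lens. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 44, 2022.

T. Milne. Piecewise strong convexity of neural networks. *NeurIPS*, 2019.

A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65:485–492, 1976.

M. Ubl, K. Yazdani and M. T. Hale. Linear regularizers enforce the strict saddle property. arXiv:2205.09160, 2022.

H. Wang. On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675, 2026.

A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Mathematica*, 5:397–421, 1999.
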